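\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\mm}{\mathcal{E}}
\newcommand{\SRF}{\mathrm{SRF}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Super-resolution of near-colliding sources of finite size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cluster of $p$ point sources can be located to a fraction $\eta$ of the Rayleigh length when the error in its spectral data is of order $\eta^{2p-1}$. We determine what replaces this law for sources of small positive radius. The signal consists of $d$ sources in $\R^n$, at most $p$ of them in any Rayleigh ball. Each has an unknown non-negative profile and a complex amplitude of modulus bounded above and below. We find the minimax error in the bounded Lipschitz norm for every level of bounded noise, and for every radius and minimal separation below the Rayleigh scale. The constants depend only on $n$, $d$ and the amplitude bounds. If no separation is assumed and the radius is $\eta^{\theta}$ Rayleigh lengths, $\theta>1$, the critical noise level is $\eta^{\kappa_p(\theta)}$. The exponent equals $2p-1$ if and only if $\theta\ge(2p+1)/6$. It tends to $3\cdot2^{p-2}$ as $\theta\to1$, and for every fixed $\theta$ it grows faster than any power of $p$. Down to a noise-free floor, the same rate governs the Hausdorff error for $p$ smooth graphs of zero thickness with positive densities, at large bandwidth and small noise.
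\end{abstract}

\maketitle

\section{Introduction}

\subsection{Super-resolution of small sources}
In super-resolution (SR) one observes a function $\Phi$ with
\begin{equation}\label{eq:data}
|\Phi(\xi)-\FT(F)(\xi)|\le\epsilon\quad\text{for }\xi\in[-\Omega,\Omega]^n,
\qquad \FT(F)(\xi)=\int e^{-i\langle\xi,x\rangle}\,dF(x),
\end{equation}
and wishes to recover the measure $F$ at scales finer than the Rayleigh length $1/\Omega$. Two kinds of prior information are classical. If $F$ is only known to have compact support, the gain in resolution is at most logarithmic in $1/\epsilon$; see \cite{BDM} and its references. If $F$ is a sum of a few Dirac masses, the gain is a power of $1/\epsilon$.

A physical source, such as a star or a labelled vesicle, lies between these two models. It is small, but it has some size and its shape is not known. We therefore study signals
\begin{equation}\label{eq:signal}
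F=\sum_{j=1}^d a_j\nu_j,
\end{equation}
where $a_j$ is a complex \emph{amplitude} and the \emph{profile} $\nu_j$ is an unknown probability measure on the ball of radius $w$ about an unknown \emph{node} $x_j\in\R^n$.

\subsection{The point-source law}
For $w=0$ the worst-case theory began with Donoho \cite{Don} and was developed on a grid in \cite{DN,LL}. Batenkov, Goldman and Yomdin \cite{BGY} settled the off-grid problem on the line, for one roughly uniform cluster of $p$ nodes with separation $\Delta$. At small noise the cluster nodes have minimax error of order $\Omega^{-1}(\Omega\Delta)^{2-2p}\epsilon$. The attainable super-resolution factor is accordingly
\begin{equation}\label{eq:pointlaw}
\SRF\asymp\epsilon^{-1/(2p-1)}.
\end{equation}

As \cite{BGY} explains, Dirac masses are used because they are thought to exhibit the essential difficulty of sparse SR. This is a claim that can be tested: \emph{does \eqref{eq:pointlaw} hold for sources much smaller than the resolution sought?} One can replace each source by a point at its centroid and count the difference as noise of size $(\Omega w)^2$. That argument never reaches a resolution finer than $(\Omega w)^{2/(2p-1)}/\Omega$, which is far coarser than $w$. It says nothing about the scales in between. We show that for $p\ge3$ the answer is negative, and we find the correct law.

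\subsection{Main contributions}
In this summary lengths are measured in units of $1/\Omega$. We assume $m\le|a_j|\le M$, and that a unit ball contains at most $p\ge2$ nodes. Errors are measured in the bounded Lipschitz norm, a version of the Wasserstein distance for complex measures.

Theorem \ref{thm:main} gives the minimax error for all $\epsilon>0$, all $w\le1/2$ and all minimal separations $0\le\Delta\le1$. The constants depend only on $n,d,m,M$, and no uniformity of the clusters is required. The rate is the solution of an explicit finite optimization problem. It reduces to the node rate of \cite{BGY} as $w\to0$, and it becomes logarithmic as $\epsilon\to0$.

The new behaviour occurs between these limits. Let $\Delta=0$ and $w=\eta^\theta$ with $\theta>1$. Accuracy of order $\eta$ is then possible precisely when $\epsilon\lesssim\eta^{\kappa_p(\theta)}$, where by Theorem \ref{thm:exponent}:
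\begin{enumerate}
\item $\kappa_p(\theta)=2p-1$ if and only if $\theta\ge(2p+1)/6$.
\item $\kappa_p(\theta)\to3\cdot2^{p-2}$ as $\theta\to1$. Locating the sources to within a multiple of their radius takes $\epsilon\lesssim w^{3\cdot2^{p-2}}$. For $p=2,3,4,5,6$, the exponents $3,5,7,9,11$ become $3,6,12,24,48$.
\item For every fixed $\theta$, however large, $\log\kappa_p(\theta)\sim\sqrt{p\log\frac{\theta}{\theta-1}}$ as $p\to\infty$.
\end{enumerate}
For example, when $p=3$, $\Delta=0$ and $w^6\le\epsilon\le1$, the minimax error is of order
\[
\max\big(\epsilon^{1/5},\ w^{1/2}\epsilon^{1/12}\big).
\]

The worst configurations have several scales. A core of point sources is accompanied by satellites at increasing distances. A small change in the shape of a satellite cancels several moments of everything inside its distance. In this way one satellite can double the order of cancellation, whereas one more point source only raises it by two.

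The phenomenon also occurs for objects with no thickness. Theorem \ref{thm:sheets} concerns $p$ curves or surfaces, given as $C^s$ graphs with positive densities, which may touch and cross. For large $\Omega$ and small $\epsilon$, their minimax Hausdorff error is that of sources whose radius is $\Omega^{1-s}$ Rayleigh lengths, until it reaches that radius and stops decreasing. The theorem also covers point sources in smooth periodic motion, observed with finite temporal bandwidth.

\subsection{Related work and discussion}
For point sources, the exponent $2p-1$ has been extended to positive amplitudes \cite{LA} and to several dimensions \cite{LZ,DB}. It also appears, without separation and in the Wasserstein distance, for finite mixtures \cite{HK,WY}. Eftekhari et al.\ \cite{ETTTT} prove upper bounds for non-negative measures that are only close to sparse ones, in terms of the distance to a separated sparse measure. We do not know of earlier matching bounds for clustered sources of positive size. Recovery methods for parametric families of curves are given in \cite{PBD,OJ}, and for sources in linear motion in \cite{AARW}.

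The closest precedent for our mechanism comes from numerical linear algebra. Greenbaum \cite{Gre} related the conjugate gradient method in finite precision to polynomial approximation on tiny intervals around the eigenvalues. Musco, Musco and Sidford \cite{MMS} showed that approximating $1/x$ on such intervals can require a degree superpolynomial in their number. Our problem differs in that the intervals are unknown, the profiles are non-negative, and the exact order of the error is sought.

Several tools below are standard. Lower bounds through vanishing moments go back to \cite{Don,ABY,BGY}. Test polynomials with zeros at the nodes are used in \cite{LL,WY}, projections to a line in \cite{LZ,DWYZ}, and polynomial approximation of Lipschitz test functions in \cite{KV}. The new ingredients are the extremal configurations of Definition \ref{def:cascade}, and Lemma \ref{lem:isolation}, which shows that nothing is worse.

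All our statements concern the worst case for a fixed number of sources, and the constants grow with that number. The upper bounds hold for any signal of the class that fits the data. We do not give an efficient algorithm for finding one.

\subsection{Organization of the paper}
Section \ref{sec:results} states the results, and Section \ref{sec:norm} reduces them to estimates for pairs of signals. The two halves of Theorem \ref{thm:main} are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:exponent} computes the exponent and Section \ref{sec:sheets} treats curves and surfaces. An approximation lemma is proved in the appendix.

\section{Minimax bounds for sources of finite size}\label{sec:results}

\subsection{Notation and preliminaries}
Fix integers $n\ge1$ and $2\le p\le d$, and numbers $0<m<M$. Unless stated otherwise, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these. We write $B(x,r)$ for a closed Euclidean ball.

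\begin{definition}
The class $U=U(\Omega,w,\Delta)$ consists of the signals \eqref{eq:signal} such that:
\begin{enumerate}
\item $m\le|a_j|\le M$, and $\nu_j$ is a probability measure on $B(x_j,w)$;
\item $|x_i-x_j|\ge\Delta$ for $i\ne j$;
\item every open ball of radius $1/\Omega$ contains $x_j$ for at most $p$ indices $j$.
\end{enumerate}
\end{definition}

\begin{definition}
The bounded Lipschitz norm of a complex measure $\mu$ is
\[
\|\mu\|_\Omega=\sup\Big\{\Big|\int f\,d\mu\Big|:\ f:\R^n\to\R,\ \Lip f\le1,\ |f|\le1/\Omega\Big\}.
\]
The minimax error is $\mm(\epsilon,U)=\inf_{\mathfrak f}\sup_{F,\Phi}\|F-\mathfrak f(\Phi)\|_\Omega$. Here $\mathfrak f$ ranges over all maps from data to $U$, and the supremum is over $F\in U$ and $\Phi$ satisfying \eqref{eq:data}.
\end{definition}

This norm controls the nodes of separated signals. Suppose that $F,F'\in U$, $\|F-F'\|_\Omega\le\eta$, $w\le\eta$ and $2C\eta\le\Delta\le1/\Omega$, with $C$ large. Testing against $(C\eta-|x-x_j|)_+$ shows that every node of $F$ is within $(C+1)\eta$ of a node of $F'$.

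\subsection{The minimax rate}
In the next definition lengths are in units of $1/\Omega$.

\begin{definition}[Cascade]\label{def:cascade}
Let $0<2w\le\eta\le1$, $0\le\Delta\le1$ and $D=\max(\eta,\Delta)$. A cascade at scale $\eta$ consists of integers $c\ge1$ and $q\ge0$ with $c+q\le p$, integers $k_1,\dots,k_q\ge1$, and radii $D\le R_1\le\dots\le R_q\le1$, such that
\begin{equation}\label{eq:cascade}
\Big(\frac{R_i}{w}\Big)^{k_i-1}\le\frac{R_i}{\eta}\Big(\frac{R_i}{D}\Big)^{2c-2}\prod_{l<i}\Big(\frac{R_i}{R_l}\Big)^{k_l},\qquad i=1,\dots,q.
\end{equation}
Its value is $\eta D^{2c-2}\prod_iR_i^{k_i}$. Let $\epsilon_*(\eta)$ be the least value of a cascade at scale $\eta$, and put
\[
\eta_*(\epsilon)=\sup\big(\{2w\}\cup\{\eta\in[2w,1]:\epsilon_*(\eta)\le\epsilon\}\big).
\]
\end{definition}

A cascade describes a core of $c$ sources, each displaced by $\eta$, together with $q$ satellites. The $i$-th satellite lies at distance $R_i$ and cancels $k_i$ further moments. Condition \eqref{eq:cascade} says that it can do so with bounded mass.

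Put $N_i=2c-1+k_1+\dots+k_i$. The right side of \eqref{eq:cascade} is less than $(R_i/w)^{N_{i-1}}$, so $k_i\le N_{i-1}$. Hence
\begin{equation}\label{eq:order}
N_q\le(2c-1)2^{p-c}\le\bar N:=3\cdot2^{p-2},\qquad\epsilon_*(\eta)\ge\eta^{\bar N}.
\end{equation}
In particular the least value is attained. A cascade remains one when $\eta$ decreases, so $\epsilon_*(\eta)/\eta$ is non-decreasing.

\begin{theorem}[Minimax rate]\label{thm:main}
Let $\Omega,\epsilon>0$, $0<\Omega w\le1/2$ and $0\le\Omega\Delta\le1$. Let $\epsilon_*$ and $\eta_*$ be formed with radius $\Omega w$ and separation $\Omega\Delta$. Let $N(\epsilon)$ be the least integer $N\ge1$ with $(\Omega w/N)^N\le\epsilon$. Then
\[
\mm(\epsilon,U)\asymp
\begin{cases}
\eta_*(\epsilon)/\Omega,&\epsilon\ge\epsilon_*(2\Omega w),\\
w/N(\epsilon),&\epsilon<\epsilon_*(2\Omega w).
\end{cases}
\]
The same holds for the subclass of $U$ with positive amplitudes.
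\end{theorem}

\begin{remark}
Take $\Omega=1$. If $w<\eta^{\bar N+1}$, then \eqref{eq:cascade} forces all $k_i=1$, and $\epsilon_*(\eta)=\eta D^{2p-2}$. So for $\epsilon\le1$ the rate tends to $\min(\epsilon\Delta^{2-2p},\epsilon^{1/(2p-1)})$ as $w\to0$. The two terms are the node rate of \cite{BGY} and the law \eqref{eq:pointlaw}.
\end{remark}

\begin{theorem}[Exponent]\label{thm:exponent}
Let $\Omega=1$ and $\Delta=0$. For each $\theta>1$ there is a number $\kappa_p(\theta)\ge2p-1$ such that $\epsilon_*(\eta)=\eta^{\kappa_p(\theta)}$ whenever $w=\eta^\theta\le\eta/2$. Moreover:
\begin{enumerate}
\item $\kappa_p(\theta)=2p-1$ if and only if $\theta\ge(2p+1)/6$;
\item $\kappa_p(\theta)\to3\cdot2^{p-2}$ as $\theta\to1$, and $\epsilon_*(2w)\asymp w^{3\cdot2^{p-2}}$ for $0<w\le1/2$;
\item $\log\kappa_p(\theta)=\sqrt{p\log\frac{\theta}{\theta-1}}+O(\log p)$ as $p\to\infty$, with a constant depending only on $\theta$.
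\end{enumerate}
\end{theorem}

An explicit formula for $\epsilon_*$ in this case is given in \eqref{eq:polygon}.

\subsection{Curves, surfaces and moving sources}
Fix $n'\ge1$ and $s>1$, and let $t\in(\R/2\pi\Z)^{n'}$. A \emph{sheet} is the graph of a map $t\mapsto\gamma(t)\in\R^n$ in the unit ball of $C^s$, carrying a measurable density $m\le a(t)\le M$. Here $C^s$ is the space of maps whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$. A signal is a sum of $p$ sheets,
\[
F(t,x)=\sum_{j=1}^pa_j(t)\,\delta(x-\gamma_j(t)).
\]
For each $\xi\in[-\Omega,\Omega]^n$ we observe the Fourier coefficients in $t$, with indices in $[-\Omega,\Omega]^{n'}$, of
\[
\sum_{j=1}^pa_j(t)e^{-i\langle\xi,\gamma_j(t)\rangle}+e(t,\xi),\qquad|e(t,\xi)|\le\epsilon.
\]
For $\epsilon=0$ these are the spectral data of $F$ in a cube. The distance between two signals is the supremum over $t$ of the Hausdorff distance between the sets $\{\gamma_j(t)\}_j$ and $\{\gamma'_j(t)\}_j$.

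\begin{theorem}[Sheets]\label{thm:sheets}
There are $\Omega_0,\epsilon_0>0$ such that for $\Omega\ge\Omega_0$ and $0\le\epsilon\le\epsilon_0$ the minimax error for $p$ sheets is of order $\eta_*(\epsilon)/\Omega$, where $\eta_*$ is formed with $w=\Omega^{1-s}$ and $\Delta=0$. All constants depend only on $n,n',s,p,m,M$.
\end{theorem}

Thus the noise-free error is of order $\Omega^{-s}$. By \eqref{eq:polygon} and Theorem \ref{thm:exponent}, this order is attained precisely when $\epsilon\lesssim\Omega^{-3(s-1)2^{p-2}}$.

\section{Normalization}\label{sec:norm}
The dilation $x\mapsto\Omega x$ maps $U(\Omega,w,\Delta)$ onto $U(1,\Omega w,\Omega\Delta)$ and multiplies errors by $\Omega$. We therefore take $\Omega=1$ until Section \ref{sec:sheets}. We write $\|\mu\|=\|\mu\|_1$, and $[\mu]$ for the maximum of $|\FT(\mu)|$ on $[-1,1]^n$.

Let $\omega(\epsilon)=\sup\{\|F-F'\|:F,F'\in U,\ [F-F']\le\epsilon\}$. Then
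\begin{equation}\label{eq:modulus}
\tfrac12\omega(\epsilon)\le\mm(\epsilon,U)\le\omega(2\epsilon).
\end{equation}
Indeed, two signals with $[F-F']\le\epsilon$ can produce the same data, and any two signals that fit the same data satisfy $[F-F']\le2\epsilon$. The same argument applies to the positive subclass.

\section{Upper bounds}\label{sec:upper}

\subsection{Overview of the proof}
If $\|F-F'\|$ is much larger than $\eta$, some group of sources of $F-F'$ has a large product of net mass and distance to the rest. We detect this group by a polynomial with zeros at the other sources.

Where two sources nearly overlap, their difference can oscillate and may need a zero of high order. These orders will form a cascade. A source that stands alone gets only a simple zero. If that does not suppress it, we remove the zero and detect this source instead, which is possible because its profile is non-negative. So each multiple zero near the group uses up at least two sources, and this makes the bound sharp.

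\subsection{Band-limited test functions}
For $N\ge1$ let
\[
\psi_N(x)=\prod_{l=1}^n\Big(\frac{\sin(x^{(l)}/N)}{x^{(l)}/N}\Big)^N,
\]
where the $x^{(l)}$ are the coordinates of $x$. This is the Fourier transform of a probability measure on $[-1,1]^n$. Hence $|\psi_N|\le1=\psi_N(0)$ and $\Lip\psi_N\le\sqrt n$. Also $\psi_N\ge(5/6)^n$ on $B(0,1)$.

Multiplying by a coordinate turns one of the factors into $N\sin(x^{(l)}/N)$. So a monomial of degree at most $N$ times $\psi_N$ is the transform of a measure on $[-1,1]^n$ of total variation at most $N^N$. Writing $|P|_1$ for the sum of the moduli of the coefficients of a polynomial $P$, we obtain
\begin{equation}\label{eq:window}
\Big|\int P\psi_N\,d\mu\Big|\le N^N|P|_1\,[\mu],\qquad\deg P\le N.
\end{equation}

\subsection{Extracting a cascade}
The main step uses only distances. We state it in a normed space, so that it also applies to sheets. Let $w,\eta,\Delta$ be as in Definition \ref{def:cascade}, and let $A,K,L\ge1$ and $\epsilon\ge0$. Suppose we are given:
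\begin{itemize}
\item points $(x_i)_{i\in I}$ forming two families of at most $d$ points, each family being $\Delta$-separated and having at most $p$ points in any open unit ball;
\item a set $G\subset I$ with a distinguished index $0\in G$, and $\rho\in(0,1]$ such that $|x_i-x_l|\ge\rho$ for $i\in G$, $l\notin G$;
\item weights $\alpha_i\in(0,A]$ for $i\in I_0:=\{0\}\cup(I\setminus G)$, with $\alpha_0\rho\ge K\eta$.
\end{itemize}
Put $r_i=|x_i-x_0|$. Call $j\notin G$ \emph{lonely} if $r_j<1/2$ and $|x_j-x_l|\ge Lw$ for all other $l\notin G$. For a vector $k=(k_l)_{l\notin G}$ of non-negative integers with sum at most $4^d$, put
\[
\pi_i(k)=\prod_l(w+|x_i-x_l|)^{k_l},\qquad T_i(k)=\alpha_i\pi_i(k),\qquad Z(k)=\epsilon\prod_l\max(1,r_l)^{k_l}.
\]

\begin{lemma}\label{lem:isolation}
Let $L\ge24d^2A^2$, and let $K$ be sufficiently large in terms of $A,L,d$. Suppose that
\begin{equation}\label{eq:H}
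T_j(k)\le A\Big(Z(k)+\sum_{i\in I_0\setminus\{j\}}T_i(k)\Big)
\end{equation}
for every $k$, both for $j=0$ and for every lonely $j$ with $k_j=0$. Then $\epsilon>\epsilon_*(\eta)$.
\end{lemma}

\begin{proof}
Since $\rho\ge K\eta/A$, we may assume $\eta\le\rho$ and $4Lw\le\rho$. In this proof $C$ depends on $A,L,d$, but not on $K$.

\smallskip\noindent\textbf{Step 1: choice of $k$.}
Join two indices outside $G$ if their points are closer than $Lw$, and call the connected components \emph{sites}. A lonely index is a site by itself. Choose one representative in each site, and label the representatives $1,2,\dots$ so that $\rho\le r_1\le r_2\le\cdots$. For $i\ge2$, two of the points $x_0,x_1,x_i$ belong to the same family, so $\Delta\le2r_i$. Thus $R_i=\max(r_i,\Delta)$ satisfies $r_i\le R_i\le2r_i$ and $R_i\ge D$.

The vector $k$ is supported on the representatives. Put $k_i=1$ if $i=1$ or if $i$ is lonely. For the other representatives, in increasing order, let $k_i$ be the largest integer with
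\begin{equation}\label{eq:greedy}
\Big(\frac{R_i}{w}\Big)^{k_i-1}\le\frac{R_i}{\eta}\prod_{1<l<i}\Big(\frac{R_i}{R_l}\Big)^{k_l}.
\end{equation}
As $w<\eta\le R_l$, we have $1\le k_i\le k_1+\dots+k_{i-1}$. So the sum of all $k_i$ is at most $4^d$. We omit the argument $k$ from now on.

Let $h\notin G$ be non-lonely, with representative $i$. Then $w+|x_h-x_i|\le Cw$, and $w+|x_h-x_l|\le C\max(r_i,r_l)$ for the other representatives $l$. Therefore
\[
\frac{\pi_h}{\pi_0}\le C\Big(\frac w{r_i}\Big)^{k_i}\prod_{l<i}\Big(\frac{r_i}{r_l}\Big)^{k_l}\le C\frac\eta{r_1}\le\frac{C\alpha_0}K.
\]
The second inequality is clear for $i=1$. For $i\ge2$ it holds because \eqref{eq:greedy} fails for $k_i+1$. So for large $K$ the sum of $T_h$ over the non-lonely $h\notin G$ is at most $T_0/(3A)$.

\smallskip\noindent\textbf{Step 2: $T_0\le12dA^2Z$.}
If the sum of $T_i$ over the lonely $i$ is also at most $T_0/(3A)$, then \eqref{eq:H} with $j=0$ gives $T_0\le3AZ$.

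Otherwise let $j$ be the lonely index with the largest $T_j$. Then $T_i\le6dAT_j$ for all $i\in I_0$. Obtain $k'$ from $k$ by changing $k_j$ from $1$ to $0$. We have
\[
T_j(k')=\frac{T_j}w,\qquad T_i(k')\le\frac{T_i}{Lw}\quad(i\ne j),\qquad Z(k')=Z.
\]
Now \eqref{eq:H} gives $T_j\le AwZ+12d^2A^2T_j/L$. Hence $T_j\le2AZ$, and the claim follows.

\smallskip\noindent\textbf{Step 3: counting.}
Let $J$ be the set of representatives $l\ge2$ with $r_l<1/2$. By Step 2,
\begin{equation}\label{eq:epslower}
\epsilon\ge\frac{\alpha_0}C\prod_l\min(1,r_l)^{k_l}\ge\frac{\alpha_0\rho}C\prod_{l\in J}R_l^{k_l}\ge\frac KC\,\eta\prod_{l\in J}R_l^{k_l}.
\end{equation}
Suppose $J$ has $q'$ lonely and $q$ non-lonely elements. Each non-lonely one has another point of its site within $Lw\le1/4$. If $J\ne\emptyset$, the open unit ball about $x_0$ therefore contains $x_0$, $x_1$ and $q'+2q$ further points. So in every case $q'+2q\le2p-2$.

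Put $c=p-q$, so that $c\ge1$ and $q'\le2c-2$. For $l\in J$ we have $D\le R_l\le1$. For non-lonely $i\in J$, the lonely factors in \eqref{eq:greedy} have product at most $(R_i/D)^{2c-2}$. Hence the non-lonely elements of $J$ satisfy \eqref{eq:cascade}. The value of this cascade is at most $\eta\prod_{l\in J}R_l^{k_l}$. Taking $K>C$ in \eqref{eq:epslower} finishes the proof.
\end{proof}

\subsection{Resolution above the source size}

\begin{proposition}\label{prop:upper}
Let $2w\le\eta\le1$. If $F,F'\in U$ and $[F-F']\le2\epsilon_*(\eta)$, then $\|F-F'\|\lesssim\eta$.
\end{proposition}

\begin{proof}
Write $\mu=F-F'=\sum_{i\in I}b_i\nu_i$ with $|I|=2d$. For $G\subset I$ put $\mu_G=\sum_{i\in G}b_i\nu_i$ and $b_G=\sum_{i\in G}b_i$.

We first select a group. Start with singletons, each having its node as base point, and repeat the following step. If two groups have nodes at distance less than $1$, take a closest pair $G,G'$ and let $\rho$ be their distance. Merge $G$ into $G'$, keeping the base point of $G'$. If there is no such pair, put $\rho=1$ and discard any one group $G$. In both cases the \emph{cost} of the step is $|b_G|\rho$.

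There are $2d$ steps, and $\rho$ never decreases. So at each step the nodes of $G$ have diameter at most $2d\rho$, and distance at least $\rho$ from all other nodes.

Move each profile to its node, and then move the masses along with the base points. A merge moves the mass $b_G$ by at most $2d\rho$. This shows that $\|\mu\|\lesssim w+\text{(total cost)}$. It also shows that, at a step with group $G$, base point $x_0$ and total previous cost $\sigma$,
\begin{equation}\label{eq:collapse}
\Big|\int f\,d\mu_G-b_Gf(x_0)\Big|\lesssim(w+\sigma)\Lip\big(f|_{B(x_0,2d\rho+w)}\big).
\end{equation}
Let $K$ be a large constant. If every step costs less than $K(\eta+\sigma)$, the total cost is at most $(1+K)^{2d}\eta$ and we are done. So suppose that $|b_G|\rho\ge K(\eta+\sigma)$ at some step. Translate so that $x_0=0$, and note that $w\le\rho$ for large $K$.

Put $\alpha_0=|b_G|$, $\alpha_i=|b_i|$ for $i\notin G$, and $\epsilon=\epsilon_*(\eta)$. We verify \eqref{eq:H} for all large $K$ and $L$, with $A$ independent of both. Choose a unit vector $u$ with $|\langle x_i-x_l,u\rangle|\gtrsim|x_i-x_l|$ for all $i,l$; a random one has this property with positive probability. Given $k$, let
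\[
P(x)=\prod_l\langle x-x_l,u\rangle^{k_l},\qquad f=P\psi_{4^d}.
\]
By \eqref{eq:window},
\begin{equation}\label{eq:sum}
\Big|\int f\,d\mu_G+\sum_{i\notin G}b_i\int f\,d\nu_i\Big|\lesssim Z(k).
\end{equation}
The terms on the left are estimated as follows.
\begin{itemize}
\item On $B(x_i,w)$ we have $|f|\le\pi_i(k)$. So the $i$-th term has modulus at most $T_i(k)$.
\item Let $j$ be lonely and $k_j=0$. On $B(x_j,w)$ we have $P=P(x_j)(1+O(1/L))$ and $\psi_{4^d}\gtrsim1$, and also $|P(x_j)|\asymp\pi_j(k)$. As $\nu_j$ is a probability measure, the $j$-th term has modulus $\gtrsim T_j(k)$.
\item We have $|f(0)|\asymp\pi_0(k)$, and $\Lip f\lesssim\pi_0(k)/\rho$ on $B(0,2d\rho+w)$. The right side of \eqref{eq:collapse} is thus $O(T_0(k)/K)$, and $|\int f\,d\mu_G|\asymp T_0(k)$.
\end{itemize}
Together with \eqref{eq:sum}, these give \eqref{eq:H}. Now fix $A\ge\max(1,2dM)$, then $L$, then $K$. Lemma \ref{lem:isolation} yields $\epsilon>\epsilon_*(\eta)$, a contradiction.
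\end{proof}

\subsection{Resolution below the source size}
We need a Jackson theorem whose constants do not depend on the positions of the sources. It is proved in Appendix \ref{app:jackson}.

\begin{lemma}\label{lem:jackson}
Let $S\subset\R^n$ be a union of at most $2d$ balls of radius $w$, and let $\Lip f\le1$. For every integer $N\ge C$ there is a polynomial $Q$ of degree at most $N$ with $|Q-f|\lesssim w/N$ on $S$.
\end{lemma}

\begin{proposition}\label{prop:below}
If $F,F'\in U$, $N'\ge C$ is an integer, and $[F-F']\le2(w/N')^{N'}$, then $\|F-F'\|\lesssim w/N'$.
\end{proposition}

\begin{proof}
Let $\mu=F-F'$, let $S$ be the union of the $2d$ balls $B(x_i,w)$, and put $N=\lfloor N'/2\rfloor$. Since $w\le1/2$, there is a Lipschitz partition of unity on $S$ subordinate to the balls $B(x_i,1)$. It therefore suffices to bound $\int f\,d\mu$ when $|f|,\Lip f\lesssim1$ and $f$ is supported in one such ball. Translate its centre to $0$.

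The function $g=f/\psi_N$, extended by zero, has $|g|,\Lip g\lesssim1$. Lemma \ref{lem:jackson} gives $Q$ of degree at most $N$ with $|Q-g|\lesssim w/N$ on $S$. In particular $|Q|\lesssim1$ on $B(0,w)$. Bernstein's growth inequality in each variable and Cauchy's estimates give $|Q|_1\le(C/w)^N$. By \eqref{eq:window},
\[
\Big|\int f\,d\mu\Big|\lesssim\frac wN+\Big(\frac{CN}w\Big)^N\Big(\frac w{N'}\Big)^{N'}\le\frac wN+\Big(\frac{Cw}{N'}\Big)^{N'/2}\lesssim\frac w{N'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
We use \eqref{eq:modulus}. If $\eta_*(\epsilon)\le1/2$, then $\eta=2\eta_*(\epsilon)$ satisfies $\epsilon<\epsilon_*(\eta)$, and Proposition \ref{prop:upper} gives $\mm\lesssim\eta_*(\epsilon)$. If $\eta_*(\epsilon)>1/2$, the trivial bound $\mm\le2dM$ suffices.

Now let $\epsilon<\epsilon_*(2w)$. Proposition \ref{prop:upper} gives $\mm\lesssim w$, which is enough when $N(\epsilon)\le C+1$. Otherwise apply Proposition \ref{prop:below} with $N'=N(\epsilon)-1$.
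\end{proof}

\section{Lower bounds}\label{sec:lower}
All signals in this section are positive and lie on the first coordinate axis. Put $a=(m+M)/2$. We write $F_0$ for a sum of distant, widely spaced point sources of amplitude $a$, added to bring the number of sources to $d$.

\begin{proposition}\label{prop:lower}
For $2w\le\eta\le1$ there are positive $F,F'\in U$ with $[F-F']\le\epsilon_*(\eta)$ and $\|F-F'\|\gtrsim\eta$.
\end{proposition}

\begin{proof}
Take a cascade of value $\epsilon_*=\epsilon_*(\eta)$. Let $\lambda\in(0,1)$ be a small constant, to be fixed below. Put
\[
y_j=-3jD\quad(1\le j\le c),\qquad v_i=3(R_1+\dots+R_i)\quad(1\le i\le q).
\]
These points are at least $3D$ apart. Moreover $|y_j-y_l|\asymp D$ for $j\ne l$, $|v_i-y_j|\asymp R_i$, and $|v_i-v_l|\asymp R_i$ for $l<i$. Define
\[
S_i=\Big\{v_i+\frac{lw}{k_i}:0\le l<k_i\Big\},\qquad
\Pi_j=\prod_{l\ne j}|y_j-y_l|^2\prod_i\prod_{z\in S_i}|y_j-z|,\qquad
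h_j=\frac{\lambda\epsilon_*}{a\Pi_j}.
\]
Then $\Pi_j\asymp\epsilon_*/\eta$, so $h_j\asymp\lambda\eta$. Let $Y$ consist of the core pairs $y_j,y_j+h_j$ and the satellites $S_i$. It has $N_q+1$ points. Consider the divided difference
\[
\mu=\lambda\epsilon_*\sum_{y\in Y}\frac{\delta_y}{\prod_{z\in Y\setminus\{y\}}(y-z)}.
\]
The Hermite--Genocchi formula bounds a divided difference of order $N$ of $f$ by $\max|f^{(N)}|/N!$. Hence $[\mu]\le\lambda\epsilon_*$.

The two masses of a core pair have opposite signs. Since $h_j\lesssim\lambda D$, their moduli are $a(1+O(\lambda))$. The mass at a point of $S_i$ has modulus of order
\[
\frac{\lambda\epsilon_*}{w^{k_i-1}R_i^{2c}\prod_{l<i}R_i^{k_l}\prod_{l>i}R_l^{k_l}}
=\lambda\Big(\frac{R_i}w\Big)^{k_i-1}\frac\eta{R_i}\Big(\frac D{R_i}\Big)^{2c-2}\prod_{l<i}\Big(\frac{R_l}{R_i}\Big)^{k_l},
\]
which is at most $\lambda$ by \eqref{eq:cascade}.

Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition, and put
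\[
F=\mu^++a\sum_i\delta_{v_i}+F_0,\qquad F'=\mu^-+a\sum_i\delta_{v_i}+F_0.
\]
Apart from $F_0$, each signal has $c$ point sources, one from each pair, and $q$ sources supported in the balls $B(v_i,w)$. All amplitudes are $a+O(\lambda)$. Fix $\lambda$ so small that they lie in $[m,M]$ and that all $h_j\le D$. Then $F,F'\in U$ and $F-F'=\mu$. Testing against $(h_1-|x-y_1|)_+$ gives $\|\mu\|\ge mh_1\gtrsim\eta$.
\end{proof}

The atoms inside the satellites are not essential. Convolving both signals with a smooth probability density supported in $B(0,w/C)$ gives examples with smooth profiles.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
If $\epsilon\ge\epsilon_*(2w)$, choose $\eta\ge\eta_*(\epsilon)/2$ with $\epsilon_*(\eta)\le\epsilon$, and apply Proposition \ref{prop:lower} and \eqref{eq:modulus}.

In the other case put $N=N(\epsilon)$, $\lambda=\min(1,M-m)$ and
\[
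\mu=\lambda2^{-N}\sum_{l=0}^N(-1)^l\binom Nl\delta_{lw/N}.
\]
Then $[\mu]\le(w/2N)^N\le\epsilon$. A zigzag function with values $(-1)^lw/(2N)$ at the atoms gives $\|\mu\|\ge\lambda w/(2N)$. The signals $m\delta_0+\mu^\pm+F_0$ belong to $U$, so \eqref{eq:modulus} applies again.
\end{proof}

\section{The resolution exponent}\label{sec:exponent}
Let $\Delta=0$, $w=\eta^\theta$ and $b=\theta/(\theta-1)$, and write $R_i=w(\eta/w)^{t_i}$. The conditions on a cascade become $1\le t_1\le\dots\le t_q\le b$ and
\begin{equation}\label{eq:log}
(k_i-1)t_i\le V(t_i),\qquad\text{where }V(t)=(2c-1)(t-1)+\sum_lk_l(t-t_l)_+.
\end{equation}
The value is $\eta^{V(b)/(b-1)}$. Hence $\epsilon_*(\eta)=\eta^{\kappa_p(\theta)}$ with
\[
\kappa_p(\theta)=\max\frac{V(b)}{b-1}.
\]
The choice $c=p$ shows that $\kappa_p(\theta)\ge2p-1$.

For given $c$ and $k_i\le N_{i-1}$, the smallest non-decreasing sequence $t_i\ge1$ satisfying \eqref{eq:log} is given by
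\[
t_0=1,\quad E_0=2c-1,\qquad t_i=\max\Big(t_{i-1},\frac{E_{i-1}}{N_{i-1}+1-k_i}\Big),\quad E_i=E_{i-1}+k_it_i.
\]
Let $\mathcal L_p$ be the finite set of all pairs $(N_q,E_q)$ obtained in this way. We have $V(b)\ge N_qb-E_q$, with equality when $t_q\le b$. Deleting the satellites with $t_i>b$ does not change $V(b)$. It follows that
\begin{equation}\label{eq:polygon}
\epsilon_*(\eta)=\min_{(N,E)\in\mathcal L_p}w^N(\eta/w)^E,\qquad2w\le\eta\le1.
\end{equation}
For $p=3$ only the pairs $(5,5)$ and $(6,12)$ matter, which gives the example in the introduction.

\begin{proof}[Proof of Theorem \ref{thm:exponent}]
(1) Suppose $\theta<(2p+1)/6$. Then $p\ge3$ and $b>(2p+1)/(2p-5)$. Take $c=p-1$, $q=1$, $k_1=3$ and $t_1=(2p-3)/(2p-5)$. Then \eqref{eq:log} holds and $3(b-t_1)>2(b-1)$. So $\kappa_p(\theta)>2p-1$.

Conversely, suppose $V(b)>(2p-1)(b-1)$. Then there is a first index $i$ with $k_i(b-t_i)>2(b-1)$. Write $k=k_i$ and $t=t_i$, so that
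\[
(k-2)(b-1)>k(t-1).
\]
In particular $k\ge3$. The terms of $V$ that precede the $i$-th satellite form a convex function. It vanishes at $1$ and is at most $(2p-3)(b-1)$ at $b$. So \eqref{eq:log} gives $(k-1)t\le(2p-3)(t-1)$, that is, $(2p-2-k)(t-1)\ge k-1$. Hence
\[
\frac1{\theta-1}=b-1>\frac{k(k-1)}{(k-2)(2p-2-k)}\ge\frac6{2p-5},
\]
because $k(k-1)-6(k-2)=(k-3)(k-4)\ge0$. Thus $\theta<(2p+1)/6$.

(2) The choice $c=2$, $q=p-2$, $k_i=N_{i-1}$ gives a pair $(\bar N,E)\in\mathcal L_p$. By \eqref{eq:order} and \eqref{eq:polygon},
\[
\eta^{\bar N}\le\epsilon_*(\eta)\le w^{\bar N}(\eta/w)^E.
\]
Both assertions follow.

(3) For the upper estimate, put $\sigma=\sqrt{p/\log b}$, $X=1+V(t)/t$ and $Y=(1+V'(t))/\sigma$. Initially $X=1$ and $Y=2c/\sigma$. Between satellites, $Y$ is constant and $tX'\le\sigma Y$, so $t(X^2+Y^2)'\le\sigma(X^2+Y^2)$. By \eqref{eq:log}, each satellite increases $Y$ by at most $X/\sigma$. This multiplies $X^2+Y^2$ by at most $1+\sigma^{-1}+\sigma^{-2}$. Therefore
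\[
X(b)^2\le\Big(1+\frac{4p^2}{\sigma^2}\Big)b^\sigma e^{p/\sigma+p/\sigma^2}=(1+4p\log b)\,b\,e^{2\sqrt{p\log b}}.
\]
Since $V(b)\le bX(b)$, the upper estimate follows.

For the lower estimate, let $h=(\log b)/p$ and $t_i=e^{ih}$ for $0\le i\le p$. Take $c=1$, $q=p-1$ and $k_i=1+\lfloor V(t_i)/t_i\rfloor$, so that \eqref{eq:log} holds. The numbers $V_i=V(t_i)$ satisfy $V_0=0$, $V_1\ge h$ and
\[
V_{i+1}-V_i=e^h(V_i-V_{i-1})+k_it_i(e^h-1)\ge V_i-V_{i-1}+hV_i.
\]
Define $\phi>0$ by $2\cosh\phi=2+h$. By induction $V_{i+1}\ge e^\phi V_i$, so $V(b)\ge he^{(p-1)\phi}$. Finally $\phi=\sqrt h+O(h^{3/2})$, and hence $(p-1)\phi=\sqrt{p\log b}+O(1)$.
\end{proof}

\section{Curves and surfaces}\label{sec:sheets}
We prove Theorem \ref{thm:sheets}. Constants may now depend on $n'$ and $s$, and $d=p$. Dilate both $t$ and $x$ by $\Omega$, and regard the sheets as periodic on $\R^{n'}$. Put $w=\Omega^{1-s}$. Each $\gamma_i$ then has Lipschitz constant $O(1)$. Its Taylor polynomial $g_i$ at $0$, of degree $\lceil s\rceil-1$, satisfies
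\begin{equation}\label{eq:taylor}
|\gamma_i(t)-g_i(t)|\lesssim w|t|^s,\qquad t\in\R^{n'}.
\end{equation}
As in Section \ref{sec:norm}, it suffices to estimate the largest distance between two signals that can produce the same data.

\subsection{Upper bound}
Put $\eta=2\eta_*(\epsilon)$, and let $K$ be a large constant. By \eqref{eq:order}, $\eta\le2\max(2w,\epsilon^{1/\bar N})$. We can therefore choose $\Omega_0$ and $\epsilon_0$ so that $(2K)^{2p}\eta\le1$. Note that $\epsilon<\epsilon_*(\eta)$.

Suppose that $F$ and $F'$ produce the same data and are more than $(2K)^{2p}\eta$ apart. Index their $2p$ sheets by $I$. After translating, and exchanging the signals if necessary, a sheet $\gamma_0$ of $F$ has $\gamma_0(0)=0$, while $|\gamma_i(0)|>(2K)^{2p}\eta$ for all sheets of $F'$.

We apply Lemma \ref{lem:isolation} to the points $g_i$, in the norm $|g|_*=\max_{|t|\le1}|g(t)|$. Among the $2p$ intervals $((2K)^{l-1}\eta,(2K)^l\eta)$, $1\le l\le2p$, one contains none of the distances $r_i=|g_i-g_0|_*$. Write it as $(\rho/K,2\rho)$, and put $G=\{i:r_i\le\rho/K\}$. Then $K\eta\le\rho\le1/2$, and $G$ is at distance at least $\rho$ from its complement. All sheets in $G$ belong to $F$. Take all $\alpha_i=1$. It remains to verify \eqref{eq:H} with $A$ independent of the large constants $K,L$.

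Fix a Schwartz function $\varphi\ge0$ with $\varphi(0)=1$ and spectrum in $[-1,1]^{n'}$. Define non-negative measures
\[
d\nu_i(t)=\varphi(t)\,\psi_{4^p}(\gamma_i(t))\,a_i(t)\,dt.
\]
Give the sheets of $F$ the sign $+$, and those of $F'$ the sign $-$. For each $\xi\in[-1,1]^n$, the sum $\sum_i\pm a_i(t)e^{-i\langle\xi,\gamma_i(t)\rangle}$ is within $2\epsilon$ of a bounded periodic function with no frequencies in $[-1,1]^{n'}$. Such a function annihilates every polynomial multiple of $\varphi$. So \eqref{eq:window} gives
\begin{equation}\label{eq:sheettest}
\Big|\sum_i\pm\int Q(t,\gamma_i(t))\,d\nu_i(t)\Big|\lesssim\epsilon|Q|_1
\end{equation}
for polynomials $Q(t,x)$ of bounded degree in $t$ and of degree at most $4^p$ in $x$.

Choose a unit vector $u$ with $|\langle g_i-g_l,u\rangle|_*\gtrsim|g_i-g_l|_*$ for all $i,l$. Given $k$ and $j$ as in \eqref{eq:H}, put
\[
P(t,x)=\prod_l\langle x-g_l(t),u\rangle^{k_l},\qquad P_j(t)=P(t,g_j(t)),\qquad Q=\frac{PP_j}{|P_j|_*}.
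\]
For scalar polynomials of bounded degree, the norm of a product is comparable to the product of the norms, by compactness. Hence $|P_j|_*\asymp\pi_j(k)$. Since $|g_0|_*\lesssim1$, the right side of \eqref{eq:sheettest} is $O(Z(k))$.

By \eqref{eq:taylor}, $|Q(t,\gamma_i(t))|\lesssim\pi_i(k)(1+|t|)^C$. So the $i$-th integral in \eqref{eq:sheettest} is $O(\pi_i(k))$. For $i\in G$ this is $O(\pi_0(k))$.

Now suppose that $i=j$ is lonely, or that $j=0$ and $i\in G$. Comparing the factors one at a time gives
\[
|P(t,\gamma_i(t))-P_j(t)|\lesssim\Big(\frac1L+\frac1K\Big)\pi_j(k)(1+|t|)^C.
\]
Also $|\gamma_i(0)|\le1/2$, so the density of $\nu_i$ is bounded below on a fixed ball about $t=0$. Thus $\int P_j^2\,d\nu_i\gtrsim|P_j|_*^2$. For large $K$ and $L$, the $i$-th integral is therefore positive and $\gtrsim\pi_j(k)$.

The sheets in $G$ all have the same sign, so \eqref{eq:H} follows. Lemma \ref{lem:isolation} gives $\epsilon>\epsilon_*(\eta)$, a contradiction.

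\subsection{Lower bound}
We use sheets with values on the first coordinate axis. Let $\Lambda=(\lfloor\Omega\rfloor+1)/\Omega$ and $\chi(t)=\tau\cos(\Lambda t^{(1)})$. Fix $\tau\in(0,1)$ small and take $\Omega_0$ large. Then the graphs $v\pm w\chi(t)$ with $|v|\le3p$ are admissible sheets. A function of $\chi(t)$ has no non-zero frequency in $[-1,1]^{n'}$, so only its mean is observed.

First take $p$ copies of the sheet $w\chi$, and $p$ copies of $-w\chi$, all of density $a$. These two signals have the same data and are $2\tau w$ apart. This settles the case $\eta_*(\epsilon)=2w$.

Otherwise choose $\eta\ge\eta_*(\epsilon)/2$ with $\epsilon_*(\eta)\le\epsilon$. Take the measure $\mu$ from the proof of Proposition \ref{prop:lower}, and let $\mu_i$ be its restriction to $S_i$. The Gram matrix of $1,\chi,\dots,\chi^{\bar N}$ with respect to the mean in $t$ is invertible and independent of $\Omega$. So there are real polynomials $H_i$ with $|H_i(\chi)|\lesssim\lambda$ and
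\[
\operatorname{mean}\big(\chi^lH_i(\chi)\big)=\int\Big(\frac{x-v_i}w\Big)^l\,d\mu_i(x),\qquad0\le l\le\bar N.
\]
Let $F$ have flat sheets at the core atoms of $\mu^+$, with those masses as densities, and sheets $v_i+w\chi$ with densities $a+H_i(\chi)$. Let $F'$ have flat sheets at the core atoms of $\mu^-$ in the same way, and sheets $v_i+w\chi$ with density $a$. Complete both to $p$ sheets by flat sheets of density $a$ at $0$.

By Taylor's formula about each $v_i$, the observed means differ by $\FT(\mu)(\xi)+O(\lambda w^{\bar N+1})$. By \eqref{eq:order} this is $O(\lambda\epsilon_*(\eta))$. For small $\lambda$ all densities lie in $[m,M]$, and the difference can be absorbed by a noise term independent of $t$. The two signals are at least $h_1\gtrsim\eta$ apart. This completes the proof of Theorem \ref{thm:sheets}. \qed

\begin{thebibliography}{99}

\bibitem{ABY} A. Akinshin, D. Batenkov, and Y. Yomdin. Accuracy of spike-train Fourier reconstruction for colliding nodes. In \emph{Sampling Theory and Applications (SampTA)}, 2015.

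\bibitem{AARW} G. S. Alberti, H. Ammari, F. Romero, and T. Wintz. Dynamic spike superresolution and applications to ultrafast ultrasound imaging. \emph{SIAM J. Imaging Sci.}, 12, 2019.

\bibitem{BDM} D. Batenkov, L. Demanet, and H. N. Mhaskar. Stable soft extrapolation of entire functions. \emph{Inverse Problems}, 35, 2019.

\bibitem{BGY} D. Batenkov, G. Goldman, and Y. Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference}, 10, 2021. arXiv:1904.09186.

\bibitem{DN} L. Demanet and N. Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385.

\bibitem{DB} N. Diab and D. Batenkov. Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670.

\bibitem{Don} D. L. Donoho. Superresolution via sparsity constraints. \emph{SIAM J. Math. Anal.}, 23, 1992.

\bibitem{DWYZ} N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 2023.

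\bibitem{ETTTT} A. Eftekhari, J. Tanner, A. Thompson, B. Toader, and H. Tyagi. Sparse non-negative super-resolution -- simplified and stabilised. arXiv:1804.01490.

\bibitem{Gre} A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.}, 113, 1989.

\bibitem{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46, 2018.

\bibitem{KV} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.}, 45, 2017.

\bibitem{LL} W. Li and W. Liao. Stable super-resolution limit and smallest singular value of restricted Fourier matrices. arXiv:1709.03146.

\bibitem{LA} P. Liu and H. Ammari. Super-resolution of positive near-colliding point sources. arXiv:2212.00536.

\bibitem{LZ} P. Liu and H. Zhang. A mathematical theory of computational resolution limit in multi-dimensional spaces. \emph{Inverse Problems}, 37, 2021.

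\bibitem{MMS} C. Musco, C. Musco, and A. Sidford. Stability of the Lanczos method for matrix function approximation. In \emph{Proc. SODA}, 2018. arXiv:1708.07788.

\bibitem{NS} D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, Birkh\"auser, 1964.

\bibitem{OJ} G. Ongie and M. Jacob. Off-the-grid recovery of piecewise constant images from few Fourier samples. \emph{SIAM J. Imaging Sci.}, 9, 2016.

\bibitem{PBD} H. Pan, T. Blu, and P. L. Dragotti. Sampling curves with finite rate of innovation. \emph{IEEE Trans. Signal Process.}, 62, 2014.

\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.

\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:jackson}}\label{app:jackson}
We use two classical facts about a ball of radius $W$. By Jackson's theorem \cite{NS}, a $1$-Lipschitz function can be approximated on it within $C_nW/h$ by a polynomial of degree $h\ge1$. By Chebyshev's inequality along lines, a polynomial of degree $H$ bounded by $1$ on the ball is bounded by $(2R/W)^H$ at distance $R\ge W$ from its centre.

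Let $L$ be a large constant. The constants $C$ below do not depend on it. Start from the given balls, with $W=w$. Whenever two centres are closer than $LW$, drop one and multiply $W$ by $L+1$. We end with at most $2d$ balls that cover $S$. They have a common radius $W\le(L+1)^{2d}w$, and their centres are at least $LW$ apart.

Fix an integer $h\ge1$. We add these balls one at a time, maintaining a polynomial of degree at most $Ch$ that is within $CW/h$ of $f$ on the balls added so far. Jackson's theorem starts the induction.

Suppose $Q$ works on $B_l=B(z_l,W)$, $1\le l\le j$, and let $B=B(z,W)$ be the next ball. Order the old balls so that $R_l=|z-z_l|$ is non-decreasing. Let $J$ be a Jackson polynomial of degree $h$ for $f$ on $B$, and put $H=\max(h,\deg Q)$. Apply Chebyshev's inequality to $J-f(z)$ on $B$, and to $Q-f(z_1)$ on $B_1$. This gives
\begin{equation}\label{eq:growth}
|J-Q|\le W(CR_l/W)^H\ \text{ on }B_l,\qquad|J-Q|\le W(CR_1/W)^H\ \text{ on }B.
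\end{equation}

Consider
\[
P(x)=\prod_{l=1}^j\Big(\frac{\langle x-z_l,z-z_l\rangle}{R_l^2}\Big)^{2^{l-1}}.
\]
On $B$ we have $|1-P|\le CW/R_1$. On $B_l$, the $l$-th fraction has modulus at most $W/R_l$, the earlier ones at most $3R_l/W$, and the later ones at most $3$. The earlier exponents sum to $2^{l-1}-1$. Hence $|P|\le CW/R_l$ on $B_l$.

The polynomial
\[
\beta(y)=\sum_{i=2H}^{4H-1}\binom{4H-1}iy^i(1-y)^{4H-1-i}
\]
satisfies $\beta(y)+\beta(1-y)=1$, and $|\beta(y)|\le(8|y|)^{2H}$ for $|y|\le1$. Put
\[
\widetilde Q=Q+(J-Q)\beta(P)=J+(Q-J)\beta(1-P).
\]
By \eqref{eq:growth}, for large $L$, both $|\widetilde Q-Q|$ on the old balls and $|\widetilde Q-J|$ on $B$ are at most
\[
W(C/L)^H\le2^{-H}W\le W/h.
\]
The degree of $\widetilde Q$ is at most $(1+2^{j+2})H\le Ch$, which completes the induction. Fixing $L$ and taking $h=\lfloor N/C\rfloor$ proves the lemma. \qed

\end{document}
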